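\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\gol}{\operatorname{gap}^{\rm ol}}
\newcommand{\gcl}{\operatorname{gap}^{\rm cl}}
\allowdisplaybreaks

\begin{document}
\title{The Least Open-Loop Nash Gap of Decentralized Control in Linear Quadratic Gaussian Mean Field Games:\\ Zero or an Odd Power of $1/N$}
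\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how small $\varepsilon$ can be in a decentralized $\varepsilon$-Nash equilibrium of a linear quadratic (LQ) mean field game (MFG) with $N$ players. The model has indefinite state weights, mean field coupling in the dynamics and possibly degenerate additive noise. We assume that the initial states are i.i.d.\ Gaussian and that the two limiting Riccati equations are solvable. Each player observes her own state and control. A deviating player may use all information, while the control processes of the others are held fixed. We prove that the infimum of the Nash gap over all decentralized controls, including nonlinear and asymmetric ones, is either zero for all large $N$ or asymptotic to $cN^{-(2k+1)}$, with $c>0$ and an integer $k\ge0$. Both are characterized, and every odd exponent occurs. Generically, if the initial covariance is nonsingular, the order $1/N$ is optimal when the state dimension is at most twice the noise dimension, and the infimum is zero otherwise. For closed-loop deviations we obtain two partial results. When the open-loop order is $1/N$, the same constant is optimal among vanishing linear corrections of the mean field law. Under a rank condition, an exact decentralized equilibrium exists.
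\end{abstract}

\section{Introduction}

Mean field games \cite{LL,HCM} replace a game with many weakly coupled players by a limit problem. The solution of that problem gives each player a control that uses only her own state. In the $N$-player game these controls form an $\varepsilon$-Nash equilibrium: a player who is granted all information gains at most $\varepsilon$ by deviating. The size of $\varepsilon$ measures what is lost by decentralization.

The fixed-point approach usually gives $\varepsilon=O(N^{-1/2})$; see \cite{HCM} and, for a recent instance, \cite{FMP}. The direct approach solves the $N$-player game first. For LQ models it was developed by Huang and Zhou \cite{HZ}, and Huang and Yang \cite{HY} used it to prove $\varepsilon=O(1/N)$. That order had been obtained for finite state spaces in \cite{BHK}. Liang, Wang and Zhang \cite{LWZ} apply the direct approach to both open-loop and closed-loop equilibria and reach the same decentralized control from each. They take $O(1/N)$ as the defining accuracy of an asymptotically decentralized Nash equilibrium. Exact equilibria are constructed in \cite{WZFL}, but there the deviating player is also restricted to local information. The error estimates above concern particular designs, and they do not say what the best design achieves.

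In the model of \cite{LWZ} this question has a special feature. The mean field enters the drift of every player, and the state is a vector while each Brownian motion is scalar. A player's own state therefore displays some components of the mean field without error. She can filter the remaining components, and the population can try to communicate through the displayed ones. The information pattern is nonclassical, so nonlinear controls cannot be dismissed in advance \cite{Wit}.

In this paper we find the asymptotics of the least open-loop Nash gap $\varepsilon_N$ for all coefficients of this model, assuming i.i.d.\ Gaussian initial states and solvable limiting Riccati equations. The main contributions are as follows.
\begin{itemize}
\item We identify a condition on the dynamics, called masking, which says that noise can imitate the effect of the controls on the displayed components. If masking fails, then $\varepsilon_N=0$ for every large $N$ (Theorem \ref{th:signal}).
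\item If masking holds, then either $\varepsilon_N=0$ for every large $N$, or $\varepsilon_N\sim c_*N^{-(2k+1)}$ with $c_*>0$ (Theorem \ref{th:main}). The lower bound covers all decentralized controls, and linear controls attain it asymptotically. Every odd exponent occurs (Theorem \ref{th:odd} and Corollary \ref{cor:generic}).
\item For scalar Brownian motions, as in \cite{LWZ}, and a nonsingular initial covariance, the order $1/N$ is generically optimal in state dimensions one and two. From dimension three on, generically $\varepsilon_N=0$ for all large $N$ (Corollary \ref{cor:generic}).
\item For closed-loop deviations, when masking holds and $k=0$, the same $c_*$ is optimal among vanishing linear corrections of the mean field law (Theorem \ref{th:cl}). Under a rank condition the centralized closed-loop equilibrium is itself decentralized (Proposition \ref{prop:exact}).
\end{itemize}

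Several ingredients are classical. The subspaces below come from geometric control theory \cite{Won}, and masking is a disturbance decoupling condition with the roles of control and disturbance exchanged. Differentiating noiseless observations goes back to \cite{BJ}. Signalling at negligible cost through a noiseless channel appears in \cite{Bis,SA}. The main new step is the lower bound, which shows that under masking no use of the public signal, however irregular, improves asymptotically on a linear one.

Section \ref{sec:form} formulates the problems. Sections \ref{sec:ol} and \ref{sec:cl} state the results for open-loop and closed-loop deviations, and Section \ref{sec:con} concludes. The proofs are in the appendices.

\emph{Notation:} $M^T$, $M^+$ and $\ran M$ denote the transpose, the pseudoinverse and the range of a matrix, and $|x|_Q^2=x^TQx$. For a family $f_1,\dots,f_N$ we write $\bar f=N^{-1}\sum_if_i$. We put $h=1/N$. Constants $C$ and $O(\cdot)$ do not depend on $N$ or on the player.

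\section{Problem Formulation}\label{sec:form}

\subsection{The $N$-player game}

Player $i\in\{1,\dots,N\}$ has state $x_i\in\R^n$, control $u_i\in\R^m$, and dynamics and cost
\begin{gather}
dx_i=(Ax_i+Gz+Bu_i)dt+\sigma dw_i,\qquad x_i(0)=x_{i0},\qquad z=\frac1N\sum_{j=1}^Nx_j,\label{dyn}\\
J_i=\E\int_0^T\big(|x_i-\Gamma z-\eta|_Q^2+|u_i|_R^2\big)dt+\E|x_i(T)-\Gamma_fz(T)-\eta_f|_{Q_f}^2 .
\end{gather}
The $w_i$ are independent $d$-dimensional Brownian motions; \cite{LWZ} is the case $d=1$. The matrices $Q,Q_f$ are symmetric and $R>0$. Replacing $B$ by $BR^{-1/2}$, we take $R=I$ and put $\Upsilon=BB^T$. The following assumptions are in force throughout.

\medskip\noindent\textbf{(A1)} The $x_{i0}$ are i.i.d.\ Gaussian with mean $\bar x_0$ and covariance $\Sigma_0\ge0$, and are independent of the Brownian motions.

\medskip\noindent\textbf{(A2)} The limiting Riccati equations of \cite{HZ,LWZ} have solutions on $[0,T]$:
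\begin{align*}
\dot P_1&=P_1\Upsilon P_1-P_1A-A^TP_1-Q,& P_1(T)&=Q_f,\\
\dot P_2&=P_1\Upsilon P_2+P_2\Upsilon(P_1+P_2)-A^TP_2-P_2(A+G)-P_1G+Q\Gamma,& P_2(T)&=-Q_f\Gamma_f.
\end{align*}

Let $\mathcal F_t$ be the completed filtration of all initial states and Brownian motions. The centralized controls form the Hilbert space $\HH$ of $\R^m$-valued progressive processes with $\|f\|^2=\E\int_0^T|f|^2dt<\infty$.

\subsection{Decentralized control and the Nash gap}

A player who knows her state and her control knows the input
\[
y_i(t)=x_i(t)-x_{i0}-\int_0^t(Ax_i+Bu_i)ds=\int_0^tGz\,ds+\sigma w_i(t).
\]
Let $\cY^i_t$ be the completed filtration generated by $x_{i0}$ and $y_i$.

\begin{definition}
A tuple $u\in\HH^N$ is \emph{decentralized} if each $u_i$ is $\cY^i$-progressive.
\end{definition}

This covers every own-state feedback, with or without memory, for which the player's state equation can be solved causally in terms of $(x_{i0},y_i)$. In \cite{LWZ} the requirement is that $u_i$ be adapted to $x_i$. Some causality proviso is implicit there: if $G=0$, $\sigma=0$ and $B$ is injective, then every control can be read off from $x_i$. Our proofs show that the values and asymptotics of $\varepsilon_N$ below are unchanged if adaptedness to $x_i$ is required in addition.

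\begin{definition}
The \emph{open-loop Nash gap} of $u\in\HH^N$ and the \emph{least gap} are
\[
\gol(u)=\max_i\Big[J_i(u)-\inf_{u_i'\in\HH}J_i(u_i',u_{-i})\Big],\qquad
\varepsilon_N=\inf\{\gol(u):u\text{ is decentralized}\}.
\]
\end{definition}

Here the processes $u_{-i}=(u_j)_{j\ne i}$ are held fixed. One can instead hold fixed the rules that produce them.

\begin{definition}
A \emph{decentralized law} is a tuple of nonanticipative Borel maps $u_j=\phi_j(t,x_{j0},y_j)$ for which \eqref{dyn} has a unique adapted solution with controls in $\HH$, also when one player replaces her map by an arbitrary element of $\HH$. Its \emph{closed-loop Nash gap} $\gcl(\phi)$ is the supremum of the gains from such replacements.
\end{definition}

\noindent\textbf{Problem (P1).} Find the asymptotics of $\varepsilon_N$.

\smallskip\noindent\textbf{Problem (P2).} Find to what extent the answer persists for $\gcl$.

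\section{Main Results for the Open-Loop Gap}\label{sec:ol}

\subsection{Distance from the centralized equilibrium}

We write the centralized open-loop equilibrium of \cite{LWZ} in a form that displays its dependence on $h$. Put
\[
\cA=\begin{pmatrix}A&G\\0&A+G\end{pmatrix},\quad \cB_h=\begin{pmatrix}B\\hB\end{pmatrix},\quad \cC=(I,\,-\Gamma),\quad \cC_f=(I,\,-\Gamma_f).
\]
Consider the following equations for $\Lambda_1,\Lambda_2\in\R^{2n\times n}$ and $\varsigma\in\R^{2n}$:
\begin{equation}\label{ric}
\begin{aligned}
&\dot\Lambda_1+\Lambda_1(A+BK_1^h)+\cA^T\Lambda_1+\cC^TQ=0,&&\Lambda_1(T)=\cC_f^TQ_f,\\
&\dot\Lambda_2+\Lambda_1(G+BK_2^h)+\Lambda_2(F^h+BK_2^h)+\cA^T\Lambda_2-\cC^TQ\Gamma=0,&&\Lambda_2(T)=-\cC_f^TQ_f\Gamma_f,\\
&\dot\varsigma+(\Lambda_1+\Lambda_2)Bv^h+\cA^T\varsigma-\cC^TQ\eta=0,&&\varsigma(T)=-\cC_f^TQ_f\eta_f,
\end{aligned}
\end{equation}
where $K_l^h=-\cB_h^T\Lambda_l$, $v^h=-\cB_h^T\varsigma$ and $F^h=A+G+BK_1^h$. At $h=0$ the upper blocks of $\Lambda_1,\Lambda_2$ are $P_1,P_2$, and the remaining equations are linear. By (A2) and analytic dependence on parameters, \eqref{ric} has a solution on $[0,T]$ for all small complex $h$, and this solution is holomorphic in $h$.

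Define the \emph{residuals} of $u\in\HH^N$, and an operator $\cT$ on $\HH$, by
\[
r_i=u_i-K_1^hx_i-K_2^hz-v^h,\qquad
(\cT f)(t)=B^T\,\E\Big[\int_t^T\Phi(s,t)^TP_2(s)Bf(s)\,ds\,\Big|\,\mathcal F_t\Big],
\]
where $\Phi$ is the transition matrix of $A-\Upsilon P_1$. The $L^2(\Omega)$ norm of $(\cT f)(t)$ is at most $C\int_t^T\|f(s)\|_{L^2(\Omega)}ds$. Hence $I+\cT$ is invertible by its Neumann series.

\begin{lemma}\label{lem:gap}
There is $N_0$ such that, uniformly in $N\ge N_0$ and $u\in\HH^N$,
\[
\gol(u)=(1+O(h))\max_i\|r_i+\cT\bar r\|^2,\qquad
C^{-1}\max_i\|r_i\|^2\le\gol(u)\le C\max_i\|r_i\|^2 .
\]
\end{lemma}
\noindent\textbf{Proof.} See Appendix \ref{app:gap}. \hfill$\blacksquare$

\subsection{What a player observes}

Define increasing subspaces of $\R^n$ by
\[
\cW_0=G^T(\ker\sigma^T),\qquad \cW_{l+1}=\cW_l+A^T(\cW_l\cap\ker\sigma^T),
\]
and put $\cW=\cW_n$ and $\cV=\cW^\perp$. The sequence is constant from index $n$ on.

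\begin{definition}
The system is \emph{masked} if $B^T$ vanishes on $\cW\cap\ker\sigma^T$. Equivalently, $\ran B\subset\cV+\ran\sigma$.
\end{definition}

\begin{lemma}\label{lem:obs}
Suppose that $B^T$ vanishes on $\cW_j\cap\ker\sigma^T$ for all $j<l$. Let $p\in\cW_l$ and $t>0$. Then the path of $p^Tz$ on $[0,t]$ is a Borel function of the path of $y_i$ on $[0,t]$, and this function does not depend on the controls.
\end{lemma}
\noindent\textbf{Proof.} If $\sigma^Ta=0$, then $a^Ty_i$ has the continuous derivative $(G^Ta)^Tz$. This is the case $l=0$. If $j<l$ and $p\in\cW_j\cap\ker\sigma^T$, then $p^Tz$ has the continuous derivative $(A^Tp)^Tz+(G^Tp)^Tz$, and $G^Tp\in\cW_0$. The claim follows by induction. \hfill$\blacksquare$

\begin{theorem}\label{th:signal}
Let (A1)--(A2) hold. If the system is not masked, then $\varepsilon_N=0$ for all $N\ge N_0$.
\end{theorem}
\noindent\textbf{Proof.} See Appendix \ref{app:signal}. \hfill$\blacksquare$

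\subsection{The least gap of a masked system}

Now let the system be masked. Let $\Pi$ be the orthogonal projection onto $\cW$. By Lemma \ref{lem:obs}, every player observes $\Pi z$. Put
\[
D=(\Pi\sigma)^+\Pi,\qquad \pi=D\sigma .
\]
Then $\pi$ is the orthogonal projection of $\R^d$ onto $\ran D=(\ker\Pi\sigma)^\perp$. Since $\cV+\ran\sigma=(\cW\cap\ker\sigma^T)^\perp$, the definitions give
\begin{equation}\label{geom}
G\cV\subset\ran\sigma,\qquad A\cV+F^h\cV+\ran B\subset\cV+\ran\sigma,\qquad (I-\sigma D)(\cV+\ran\sigma)\subset\cV .
\end{equation}

Let $X_j=(x_{j0}-\bar x_0,w_j)$ and $X=(\vartheta,W)=N^{-1/2}\sum_jX_j$. The law of $X$ does not depend on $N$. We may therefore regard the $X$-progressive elements of $\HH$ as a fixed Hilbert space $\HH_X$ of functionals. Since $W$ is an $\mathcal F_t$-Brownian motion, $\cT$ and its adjoint act on $\HH_X$, independently of $N$.

Define a $\cV$-valued \emph{hidden fluctuation} $\xi^h$ and a \emph{public signal} $Y^h$ by
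\begin{equation}\label{hidden}
\begin{aligned}
d\xi^h&=(I-\sigma D)F^h\xi^hdt+\sigma(I-\pi)dW,&\xi^h(0)&=\vartheta-\E[\vartheta\,|\,\Pi\vartheta],\\
dY^h&=DF^h\xi^hdt+\pi\,dW,&Y^h(0)&=0.
\end{aligned}
\end{equation}
Let $\cP\subset\HH_X$ be the closed subspace of processes that are progressive for the filtration of $(\Pi\vartheta,Y^0)$. The map $h\mapsto K_2^h\xi^h\in\HH_X$ is analytic near $0$. So it either vanishes identically or has an expansion
\begin{equation}\label{order}
K_2^h\xi^h=h^k\Theta+O(h^{k+1}),\qquad k\in\{0,1,2,\dots\},\quad\Theta\ne0 .
\end{equation}

\begin{theorem}\label{th:main}
Let (A1)--(A2) hold and let the system be masked.
\begin{enumerate}
\item[(a)] If $K_2^h\xi^h$ vanishes identically, then for all $N\ge N_0$ there is a decentralized tuple with $\gol=0$.
\item[(b)] If \eqref{order} holds, then
\[
\lim_{N\to\infty}N^{2k+1}\varepsilon_N=c_*:=\min_{V\in\cP}\|(I+\cT)(V-\Theta)\|^2>0 .
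\]
The limit is attained by symmetric controls that are affine in the observations.
\end{enumerate}
\end{theorem}
\noindent\textbf{Proof.} See Appendix \ref{app:main}. \hfill$\blacksquare$

\begin{theorem}\label{th:odd}
For every $k\ge1$ there is a game satisfying (A1)--(A2), with $n=k+1$, $Q=0$ and $Q_f=I$, for which $N^{2k+1}\varepsilon_N$ has a positive finite limit.
\end{theorem}
\noindent\textbf{Proof.} See Appendix \ref{app:odd}. \hfill$\blacksquare$

\begin{corollary}\label{cor:generic}
Let (A1) hold. For Lebesgue-almost all coefficients satisfying (A2):
\begin{enumerate}
\item[(i)] if $n\le2d$ and $\Sigma_0>0$, then $N\varepsilon_N\to c_*>0$;
\item[(ii)] if $n>2d$, or if $n=2d$ and $\Sigma_0=0$, then $\varepsilon_N=0$ for all large $N$.
\end{enumerate}
\end{corollary}
\noindent\textbf{Proof.} See Appendix \ref{app:generic}. \hfill$\blacksquare$

\subsection{Discussion}

Theorems \ref{th:signal} and \ref{th:main} solve Problem (P1). In particular, the least gap is never of exact order $N^{-2}$. If some design achieves $o(1/N)$, then some design achieves $O(N^{-3})$.

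The control designed in \cite{LWZ} is $u_i=K_1^0x_i+K_2^0\bar x+v^0$, where $\dot{\bar x}=(F^0+BK_2^0)\bar x+Bv^0$ and $\bar x(0)=\bar x_0$. Suppose that $\ran G\subset\ran\sigma$ and $k=0$. Then $\cW=\{0\}$ and $\cP$ consists of deterministic functions, so $c_*=\|(I+\cT)\Theta\|^2$. Under this control $\sqrt N(z-\bar x)=\xi^0$, and hence $r_i=-\sqrt h\,\Theta+O(h)$. By Lemma \ref{lem:gap} the control is then asymptotically optimal, including the constant.

When $\cW\ne\{0\}$, our constructions differentiate noiseless observations. They describe the limits of the information pattern, and we make no claim of robustness to measurement error.

\section{Main Results for the Closed-Loop Gap}\label{sec:cl}

\subsection{Masked systems}

Put $r_i^0=u_i-K_1^0x_i-K_2^0z-v^0$. We call a sequence of decentralized laws $\phi^N$ a \emph{vanishing linear correction} if the controls that it produces are affine in the initial states and the Brownian motions, and $\max_i\|r_i^0\|\to0$. Arbitrary memory and asymmetry are allowed. The law of \cite{LWZ} is an example.

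\begin{theorem}\label{th:cl}
Let (A1)--(A2) hold, let the system be masked, and let \eqref{order} hold with $k=0$. Every vanishing linear correction satisfies $\liminf_NN\gcl(\phi^N)\ge c_*$, and there is one with $N\gcl(\phi^N)\to c_*$.
\end{theorem}
\noindent\textbf{Proof.} See Appendix \ref{app:cl}. \hfill$\blacksquare$

\subsection{Exact equilibria}

We use the following known result; see \cite[Theorems 3.4 and 4.2, sufficiency]{LWZ} and also \cite{HZ,HY}. Under (A2), for all large $N$, there is a feedback $u_i=\hat K_1x_i+\hat K_2z+\hat v$ with continuous coefficients from which no player gains by deviating in $\HH$.

\begin{proposition}\label{prop:exact}
Let (A1)--(A2) hold and suppose that
\[
\cW_0+A^T(\cW_0\cap\ker\sigma^T\cap\ker B^T)=\R^n .
\]
Then for all large $N$ this feedback is a decentralized law with $\gcl=0$. The condition holds for almost all coefficients if $n\ge m+3d$.
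\end{proposition}
\noindent\textbf{Proof.} As in Lemma \ref{lem:obs}, $z$ is a fixed causal function of $y_j$, whatever controls are used. Player $j$ then obtains $x_j$ from her own linear equation. The resulting law agrees with the centralized feedback under every deviation. For generic $(G,\sigma)$ we have $\dim\cW_0=n-d$, and the intersection has dimension at least $n-2d-m\ge d$. For generic $A$ its image under $A^T$ spans $\R^n$ together with $\cW_0$. \hfill$\blacksquare$

\subsection{Discussion}

It is shown in \cite{LWZ} that open-loop and closed-loop equilibria lead to the same limiting design. Within its class of laws, Theorem \ref{th:cl} extends this agreement to the optimal error constant. Problem (P2) is answered only in part. We prove no closed-loop lower bound for general nonlinear laws or for $k\ge1$. We also do not claim that the signalling scheme of Theorem \ref{th:signal} withstands closed-loop deviations, since a deviating player could falsify her message.

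\section{Conclusion}\label{sec:con}

Under (A1)--(A2), the least open-loop Nash gap of decentralized control is either eventually zero or asymptotic to a positive multiple of an odd power of $1/N$. Masking decides whether the players can communicate through the dynamics at negligible cost. When they cannot, the exponent is set by the order to which the centralized equilibrium reacts to the hidden fluctuation. For the scalar noise of \cite{LWZ} and a nonsingular initial covariance, the accuracy $O(1/N)$ is generically the best possible exactly when $n\le2$.

\appendix
\section{Proofs for Results in Section \ref{sec:ol}}

\subsection{Proof of Lemma \ref{lem:gap}}\label{app:gap}

In terms of the residuals,
\begin{equation}\label{res}
\begin{aligned}
dx_i&=[(A+BK_1^h)x_i+(G+BK_2^h)z+Bv^h+Br_i]dt+\sigma dw_i,\\
dz&=[(F^h+BK_2^h)z+Bv^h+B\bar r]dt+N^{-1/2}\sigma dW .
\end{aligned}
\end{equation}
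Let $\lambda_i=\Lambda_1x_i+\Lambda_2z+\varsigma$, so that $u_i+\cB_h^T\lambda_i=r_i$. By \eqref{ric}, the drift of $\lambda_i$ is
\[
-\cA^T\lambda_i-\cC^TQ(x_i-\Gamma z-\eta)+\Lambda_1Br_i+\Lambda_2B\bar r,
\]
and $\lambda_i(T)=\cC_f^TQ_f(x_i(T)-\Gamma_fz(T)-\eta_f)$.

Replacing $u_i$ by $u_i+\delta$ moves $(x_i,z)$ by $\chi$, where $\dot\chi=\cA\chi+\cB_h\delta$ and $\chi(0)=0$. It\^o's formula for $\chi^T\lambda_i$ shows that the cost changes by
\begin{equation}\label{var}
2\E\int_0^T\!\big[\delta^Tr_i+\chi^T(\Lambda_1Br_i+\Lambda_2B\bar r)\big]dt+\E\int_0^T\!\big(|\cC\chi|_Q^2+|\delta|^2\big)dt+\E|\cC_f\chi(T)|_{Q_f}^2 .
\end{equation}
Let $\dot a=Aa+B\delta$, $a(0)=0$, and $\gamma=\delta+B^TP_1a$. Then $\dot a=(A-\Upsilon P_1)a+B\gamma$, so $\delta\mapsto\gamma$ is an isomorphism of $\HH$. If the parameter $h$ is set to $0$, then $\chi=(a,0)$. Fubini's theorem and the equation for $P_1$ then turn \eqref{var} into
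\begin{equation}\label{var0}
2\langle r_i+\cT\bar r,\gamma\rangle+\|\gamma\|^2 .
\end{equation}
For $h=1/N$, the matrices $\Lambda_l$ and the map $\gamma\mapsto\chi$ differ from their values at $0$ by $O(h)$. Thus \eqref{var} differs from \eqref{var0} by at most $Ch(\|r_i\|+\|\bar r\|+\|\gamma\|)\|\gamma\|$. Optimizing over $\gamma$, for large $N$ the square root of the best gain of player $i$ is
\[
\|r_i+\cT\bar r\|+O(h)(\|r_i\|+\|\bar r\|).
\]
Finally, $\|(I+\cT)\bar r\|\le\max_i\|r_i+\cT\bar r\|$ and $I+\cT$ is invertible. So $\max_i\|r_i+\cT\bar r\|$ and $\max_i\|r_i\|$ are comparable, and both claims follow.

\subsection{Proof of Theorem \ref{th:signal}}\label{app:signal}

Take the least $l$ for which some $p\in\cW_l\cap\ker\sigma^T$ has $b:=B^Tp\ne0$. By Lemma \ref{lem:obs}, every player observes $p^Tz$, and
\begin{equation}\label{chan}
\tfrac{d}{dt}\,p^Tz=p^T(A+G)z+b^T\bar u .
\end{equation}
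Fix $N\ge N_0$ and a grid $t_j=j\tau$ of $[0,T]$. Let $\iota(j)\in\{1,\dots,n\}$ be congruent to $j$ modulo $n$, and let a superscript $\iota(j)$ denote that coordinate of a vector. On $[t_j,t_{j+1})$ use
\[
u_i=K_1^hx_i+K_2^h\mu_j+v^h+\tau\,b\,x_i^{\iota(j)}(t_j)\,\mathbf 1_{[t_j,\,t_j+\tau/2)} .
\]
Here $\mu_0=0$, and $\mu_{j+1}$ is $\mu_j$ with coordinate $\iota(j)$ replaced by $z^{\iota(j)}(t_j)$.

The derivative \eqref{chan} is continuous on each half of the interval and jumps at the midpoint by $-\tau|b|^2z^{\iota(j)}(t_j)$. So every player knows $\mu_{j+1}$ by time $t_{j+1}$. By induction on $j$, the tuple is decentralized and $x_i$ generates $\cY^i$.

Gronwall's inequality bounds $\E\sup_t|x_i(t)|^2$ uniformly in $\tau\le1$. Hence $\E|z(t)-z(s)|^2\le C|t-s|$. After the first $n$ intervals, each coordinate of $\mu_j$ is a value of the same coordinate of $z$ that is at most $(n+1)\tau$ old. It follows that $\|r_i\|^2\le C\tau$. Let $\tau\to0$ and apply Lemma \ref{lem:gap}.

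\subsection{Proof of Theorem \ref{th:main}}\label{app:main}

\emph{Step 1: a public observer.} For any controls, define $\hat z$ and $\nu$ by $\hat z(0)=\E[z(0)\,|\,\Pi z(0)]$, $\nu(0)=0$ and
\begin{equation}\label{observer}
\begin{aligned}
d\hat z&=[(F^h+BK_2^h)\hat z+Bv^h]dt+\sqrt h\,\sigma d\nu,\\
\sqrt h\,d\nu&=D\big\{dz-[(F^h+BK_2^h)\hat z+Bv^h]dt\big\}.
\end{aligned}
\end{equation}
This is a linear system driven by $Dz=D\Pi z$, so every player can compute $\hat z$ and $\nu$. Also, $\hat z$ is a causal function of $(\Pi\vartheta,\nu)$.

Write the controls as
\begin{equation}\label{param}
u_i=K_1^hx_i+K_2^h\hat z+v^h+h^{k+1/2}U_i ,
\end{equation}
where in case (a) we put $k=0$. The tuple is decentralized if and only if each $U_i$ is $\cY^i$-progressive. For $f\in\HH$ let $L_hf$ be the solution $b$ of
\[
\dot b=(I-\sigma D)(F^hb+Bf),\qquad b(0)=0,
\]
and let $M_hf=D(F^hL_hf+Bf)$. By \eqref{geom}, $L_hf$ takes values in $\cV$. The expression in braces in \eqref{observer} equals
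\[
[F^h(z-\hat z)+h^{k+1/2}B\bar U]dt+\sqrt h\,\sigma dW,
\]
and $d(z-\hat z)$ is $I-\sigma D$ times this expression. With $\Theta^h=h^{-k}K_2^h\xi^h$, we obtain
\begin{align}
\sqrt N(z-\hat z)&=\xi^h+h^kL_h\bar U\ \in\cV,\label{R1}\\
\nu&=Y^h+h^k\int_0^\cdot M_h\bar U\,dt,\label{R2}\\
h^{-k-1/2}r_i&=U_i-K_2^hL_h\bar U-\Theta^h .\label{R3}
\end{align}
In case (a), the choice $U_i=0$ gives $r_i=0$, and Lemma \ref{lem:gap} proves the claim.

From now on assume \eqref{order}. The operators $K_2^hL_h$ are Volterra operators with bounded deterministic kernels, and they converge in norm to $K_2^0L_0$. So the inverses of $I-K_2^hL_h$ are uniformly bounded, and $I-K_2^0L_0$ maps $\cP$ onto $\cP$.

\medskip\emph{Step 2: $c_*>0$.} The subspace $(I+\cT)\cP$ is closed, so the minimum is attained at some $V^*$. It suffices to show that $\Theta\notin\cP$.

The pair $\zeta=(\xi^0(0),(I-\pi)W)$ is independent of $(\Pi\vartheta,\pi W)$. Every $\xi^h$ is a function of $\zeta$, and hence so is $\Theta$. By the Cameron--Martin theorem, applied conditionally on $\zeta$, the joint law of $\zeta$ and $(\Pi\vartheta,Y^0)$ is equivalent to a product measure. If $\Theta$ belonged to $\cP$, it would be a function of each factor separately, and therefore almost surely constant. But $\Theta$ is centered and nonzero.

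\medskip\emph{Step 3: the upper bound.} The projection onto the first Wiener chaos of $X$ commutes with $\cT$, preserves $\cP$ and fixes $\Theta$. So $V^*$ is linear in $X$, and so is $U^*=(I-K_2^0L_0)^{-1}V^*\in\cP$.

Approximate $U^*$ in $\HH$ by a step process $U[\Pi\vartheta,Y^0]$ of the following form. It vanishes on the first interval. On each later interval it is a linear function of $\Pi\vartheta$ and of finitely many values of $Y^0$ taken strictly before that interval. In \eqref{param} put $U_i=U[\Pi\vartheta,Y^h]$ for all $i$. By \eqref{R2}, each player computes $Y^h$ from $\nu$ interval by interval, so the tuple is decentralized. By \eqref{R3} and Lemma \ref{lem:gap},
\[
N^{2k+1}\gol(u)\longrightarrow\|(I+\cT)(U-K_2^0L_0U-\Theta)\|^2 .
\]
The right side is arbitrarily close to $c_*$, and a diagonal choice gives a sequence with limit $c_*$.

To make $u_i$ adapted to $x_i$ as well, here and in case (a), replace $\hat z(t)$ in \eqref{param} by $\hat z(t-\tau)$, set to $0$ for $t\le\tau$. This adds a publicly known term to $U_i$, so $Y^h$ can still be computed. For small $\tau$, the process $u_i-K_1^hx_i$ depends on $y_i$ with delay $\tau$. Hence $y_i$ is recovered from $x_i$ step by step. For fixed $N$, the controls converge in $\HH$ as $\tau\to0$ by Gronwall's inequality, and the estimates of Lemma \ref{lem:gap} pass to the limit.

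\medskip\emph{Step 4: the average control cannot track hidden information.}

\begin{lemma}\label{lem:info}
For each $N$, let \eqref{param} be decentralized with $\max_i\|U_i\|\le C$. If $Z\in\HH_X$ is fixed and orthogonal to $\cP$, then $\langle Z,\bar U\rangle\to0$.
\end{lemma}

\noindent\textbf{Proof.} The idea is to replace $\bar U$ by an average over a small sample of players, and to show that the pooled observations of the sample are essentially the public ones.

\emph{Sampling.} Let $s=\lfloor\sqrt N\rfloor$. For a uniformly random set $\cS$ of $s$ players, the mean value of $\|\bar U-s^{-1}\sum_{j\in\cS}U_j\|^2$ is at most $C/s$. Fix a set $\cS$ that satisfies this bound. On a time grid, let $V$ vanish on the first interval. On each later interval, let $V$ be the time average of $s^{-1}\sum_{j\in\cS}U_j$ over the preceding one. If the grid is fine enough, depending on $N$, then $\rho=\bar U-V$ satisfies $\|\rho\|\to0$. Also $\|V\|\le C$.

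\emph{A small shift of the noises.} Define
\begin{gather*}
\theta^*=DF^h\xi^h-DF^0\xi^0+h^kM_h\rho,\\
\theta_j=\sigma^+G(z-\hat z)\quad(j\in\cS),\qquad
\theta_j=\frac{\sqrt N\,\theta^*-\sum_{l\in\cS}\theta_l}{N-s}\quad(j\notin\cS).
\end{gather*}
Then $\|\theta^*\|\to0$, and \eqref{R1} gives $\sum_j\|\theta_j\|^2\le C(s/N+\|\theta^*\|^2)\to0$. Put $\tilde w_j=w_j+\int_0^\cdot\theta_jdt$ and $\mathbf X=(X_1,\dots,X_N)$. Define $\tilde{\mathbf X}$ and $\tilde X$ by using $\tilde w_j$ in place of $w_j$. Then $\tilde X=(\vartheta,W+\int_0^\cdot\theta^*dt)$.

We use F\"ollmer's entropy bound \cite[Proposition 1]{Leh}: the law of a Brownian motion plus an adapted drift $\theta$ has relative entropy at most $\frac12\E\int|\theta|^2dt$ with respect to Wiener measure. Apply it conditionally on the initial states. By Pinsker's inequality,
\begin{equation}\label{tv}
d_{\rm TV}\big(\operatorname{Law}\tilde{\mathbf X},\operatorname{Law}\mathbf X\big)\to0 .
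\end{equation}

Regard $\xi^0$ and $Y^0$ as continuous linear functionals of $X$. Since $\theta^*$ takes values in $\ran\pi$, we have $\xi^0[\tilde X]=\xi^0[X]$. Therefore \eqref{R2}, \eqref{R1} and $G\cV\subset\ran\sigma$ give
\begin{equation}\label{rebuild}
\nu=Y^0[\tilde X]+h^k\int_0^\cdot M_hV\,dt,\qquad y_j=\int_0^\cdot G\hat z\,dt+\sigma\tilde w_j\quad(j\in\cS).
\end{equation}
The value of $V$ on a grid interval is almost surely a Borel function of $(x_{j0},y_j)_{j\in\cS}$ up to the start of that interval. Induction over the grid, using \eqref{rebuild} and the first equation of \eqref{observer}, yields a Borel functional $\Psi$ such that $V=\Psi(\tilde{\mathbf X})$. Moreover, $\Psi_t(\mathbf X)$ depends only on $(X_j)_{j\in\cS}$, $\Pi\vartheta$ and $Y^0[X]$ up to time $t$.

\emph{Passing to the limit.} For $K>0$ let $\Psi^K=\Psi\mathbf 1_{\{|\Psi|\le K\}}$. The set $\{|V|>K\}\subset[0,T]\times\Omega$ has measure at most $C/K^2$, and the law of $Z$ is fixed. Hence
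\[
|\langle Z,V-\Psi^K(\tilde{\mathbf X})\rangle|\le C\|Z\mathbf 1_{\{|V|>K\}}\|\to0\quad\text{as }K\to\infty,
\]
uniformly in $N$. So it suffices to treat a fixed $K$.

Given $\epsilon>0$, choose a bounded continuous function $Z'$ of $(t,X)$ within $\epsilon$ of $Z$ in $L^2([0,T]\times\Omega)$. Let $X'=(N-s)^{-1/2}\sum_{j\notin\cS}X_j$. It has the law of $X$ and is independent of $(X_j)_{j\in\cS}$. Both $X-X'$ and $X-\tilde X$ tend to zero in probability. With inner products in $L^2([0,T]\times\Omega)$, continuity of $Z'$ and \eqref{tv} give
\begin{align*}
\langle Z'(X),\Psi^K(\tilde{\mathbf X})\rangle
&=\langle Z'(\tilde X),\Psi^K(\tilde{\mathbf X})\rangle+o(1)\\
&=\langle Z'(X),\Psi^K(\mathbf X)\rangle+o(1)
=\langle Z'(X'),\Psi^K(\mathbf X)\rangle+o(1).
\end{align*}
Replacing $Z'$ by $Z$ in the first and last terms costs at most $2K\sqrt T\epsilon$.

Finally, condition on $(X_j)_{j\in\cS}$. Since $Y^0$ is linear, $\Psi^K(\mathbf X)$ becomes an element of $\cP$ evaluated at $X'$. Hence $\langle Z(X'),\Psi^K(\mathbf X)\rangle=0$. Let $N\to\infty$, then $\epsilon\to0$, then $K\to\infty$. This gives $\langle Z,V\rangle\to0$, and $\|\rho\|\to0$ completes the proof. \hfill$\blacksquare$

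\medskip\emph{Step 5: the lower bound.} We show that, along any sequence of decentralized tuples with $N\to\infty$,
\begin{equation}\label{lower}
\max_i\|r_i\|=O(h^{k+1/2})\quad\Longrightarrow\quad\liminf N^{2k+1}\|(I+\cT)\bar r\|^2\ge c_* .
\end{equation}
By \eqref{R3}, the hypothesis bounds first $\|\bar U\|$ and then each $\|U_i\|$. Let $\Xi=(I+\cT)(V^*-\Theta)$. By minimality, $\Xi$ is orthogonal to $(I+\cT)\cP$, and so
\[
\|\Xi\|^2=-\langle\Xi,(I+\cT)\Theta\rangle=c_* .
\]
The process $Z=(I-K_2^0L_0)^*(I+\cT)^*\Xi$ is a fixed element of $\HH_X$ orthogonal to $\cP$. By \eqref{R3} and Lemma \ref{lem:info},
\[
\langle\Xi,h^{-k-1/2}(I+\cT)\bar r\rangle=c_*+\langle Z,\bar U\rangle+o(1)\to c_* .
\]
The Cauchy--Schwarz inequality gives \eqref{lower}.

By Lemma \ref{lem:gap}, any sequence with $\gol=O(h^{2k+1})$ satisfies the hypothesis of \eqref{lower}. It also satisfies $\gol\ge(1+O(h))\|(I+\cT)\bar r\|^2$. Hence $\liminf N^{2k+1}\varepsilon_N\ge c_*$, which completes the proof.

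\subsection{Proof of Theorem \ref{th:odd}}\label{app:odd}

Let $e_0,\dots,e_k$ be the standard basis of $\R^{k+1}$, and let $B$ be the inclusion of $\R^k=\operatorname{span}(e_1,\dots,e_k)$. Take $T=1$, $Q_f=I$, $\Sigma_0=e_1e_1^T$ and
\[
\Gamma_fe_0=0,\qquad \Gamma_fe_j=2^{(j-1)/2}e_{j-1}\quad(1\le j\le k).
\]
Let $A,G,\sigma,Q,\Gamma,\eta,\eta_f,\bar x_0$ all vanish. Then $\cW=\{0\}$, so the system is masked. Write $\tau=1-t$.

Both $P_1$ and $P_1+P_2$ solve $\dot P=P\Upsilon P$, with terminal values $I$ and $I-\Gamma_f$. The solution is $P(1)(I+\tau\Upsilon P(1))^{-1}$. In both cases $\Upsilon P(1)$ is triangular with diagonal $(0,1,\dots,1)$, so (A2) holds.

On $\R^k$ define
\[
S=B^T\Gamma_f^TB,\qquad \Delta=B^T\Gamma_f^T\Gamma_fB=\operatorname{diag}(1,2,\dots,2^{k-1}).
\]
Thus $Se_j=2^{j/2}e_{j+1}$ for $j<k$, and $Se_k=0$. By \eqref{ric}, both $K_1^hB$ and $(K_1^h+K_2^h)B$ solve $\dot K+K^2=0$. Their terminal values are
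\[
C_1=-I+hS,\qquad C_2=C_1+S^T-h\Delta .
\]
So they equal $C_l(I-\tau C_l)^{-1}$ for $l=1,2$, and subtracting gives
\[
K_2^hB=(I-\tau C_2)^{-1}(S^T-h\Delta)(I-\tau C_1)^{-1}.
\]
Equation \eqref{hidden} reads $\dot\xi^h=BK_1^h\xi^h$, with $\xi^h(0)=\vartheta_1e_1$ and $\vartheta_1$ standard normal. Its solution is $\xi^h=\vartheta_1B(I-\tau C_1)a$, where $a=(2I-hS)^{-1}e_1$. Thus $a_1=1/2$ and $a_{j+1}=h2^{j/2-1}a_j$.

For $j<k$, coordinate $j$ of $(S^T-h\Delta)a$ is $2^{j/2}a_{j+1}-h2^{j-1}a_j=0$. Coordinate $k$ is $-h2^{k-1}a_k=-\kappa h^k$ for a constant $\kappa>0$. Hence
\[
K_2^h\xi^h=-\kappa h^k\,\vartheta_1(I-\tau C_2)^{-1}e_k .
\]
This has order exactly $k$, and Theorem \ref{th:main}(b) applies.

\subsection{Proof of Corollary \ref{cor:generic}}\label{app:generic}

Generically $G$ is invertible and $\sigma$ has full rank. Then $\ker\sigma^T$ and $\cW_0$ both have dimension $\max(n-d,0)$.

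If $n>2d$, their intersection is nonzero, and a generic $B^T$ does not vanish on it. Theorem \ref{th:signal} applies.

If $n\le2d$, their intersection is generically $\{0\}$. Then $\cW=\cW_0$, the system is masked, $\cV\ne\{0\}$, and $\cV+\ran\sigma=\R^n$. Suppose that $\Sigma_0>0$. Then $\xi^0(0)$ is a nondegenerate Gaussian vector in $\cV$, and so is $\xi^0(T)$. The matrix $K_2^0(T)=B^TQ_f\Gamma_f$ generically does not vanish on $\cV$. By continuity in $t$, \eqref{order} holds with $k=0$, which proves (i).

Finally, let $n=2d$ and $\Sigma_0=0$. The sum $\cV+\ran\sigma$ is then direct, so $\pi=I$ and $\xi^h\equiv0$. Theorem \ref{th:main}(a) applies.

\section{Proofs for Results in Section \ref{sec:cl}}

\subsection{Proof of Theorem \ref{th:cl}}\label{app:cl}

\emph{The cost in terms of residuals.} Use \eqref{res} with the gains for $h=0$. It expresses $J_i$ as a quadratic functional $\cJ_i(r_i^0,\bar r^0)$ on $\HH^2$ whose coefficients are bounded uniformly in $N$. Adding $\gamma$ to the first argument moves $(x_i,z)$ by $(a,0)$. The computation leading to \eqref{var0} is then exact, and it gives
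\[
\cJ_i(f,g)=\|f\|^2+2\langle f,\cT g\rangle+\cJ_i(0,g).
\]
Put $q_i=r_i^0+\cT\bar r^0$ and assume $\max_j\|r_j^0\|\le1$. Suppose that a deviation changes $(r_i^0,\bar r^0)$ by $(\gamma+\Delta_1,\Delta_2)$, where $\|\Delta_l\|\le\alpha_l\|\gamma\|$ and $\alpha_l\le1$. Then the cost changes by
\begin{equation}\label{clvar}
2\langle q_i,\gamma\rangle+\|\gamma\|^2+O\big((\alpha_1\|q_i\|+\alpha_2)\|\gamma\|+(\alpha_1+\alpha_2)\|\gamma\|^2\big).
\end{equation}
Note also that $\|r_i-r_i^0\|=O(h)$.

\medskip\emph{The upper bound.} Take the controls of Step 3 in Appendix \ref{app:main}, with $U$ fixed. By Lemma \ref{lem:obs}, $\Pi z$ is observed under every deviation. The terms $\hat z$ and $\sqrt h\,U$ are causal affine functionals of $\Pi z$, Lipschitz in the supremum norm uniformly in $N$. So these controls define a decentralized law.

Let a deviation change $r_i^0$ by $\gamma$. The state and control of player $i$ enter the equation for $z$ with weight $h$. By Gronwall's inequality, for large $N$ both $z$ and $\bar r^0$ change by $O(h\|\gamma\|)$. Thus \eqref{clvar} holds with $\alpha_1=0$ and $\alpha_2=O(h)$, and
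\[
\gcl\le(1+Ch)\big(\max_i\|q_i\|+Ch\big)^2 .
\]
The diagonal choice in Step 3 now gives a vanishing linear correction with $\limsup N\gcl\le c_*$.

\medskip\emph{The lower bound.} Take any vanishing linear correction, a player $i$, and a bounded $\gamma\in\HH$. We construct a deviation that the others cannot distinguish from a shift of the noises. Put $A_1=A+BK_1^0$, and let
\begin{gather*}
\dot b=(I-\sigma D)(A_1b+B\gamma),\qquad b(0)=0,\\
\theta_j=h\,\sigma^+Gb+\mathbf 1_{\{j=i\}}D(A_1b+B\gamma).
\end{gather*}
By \eqref{geom}, $b\in\cV$ and $\sigma\sigma^+Gb=Gb$.

Let $(x_j',u_j',y_j')$ be the solution without deviation, evaluated at the noises $w_j+\int_0^\cdot\theta_jdt$. This is well defined by Girsanov's theorem, since the $\theta_j$ are bounded. Give player $i$ the state $x_i'+b$ and the control $u_i'+K_1^0b+\gamma$, and give each $j\ne i$ the pair $(x_j',u_j')$. Direct substitution shows that these processes solve \eqref{dyn} with the original noises, and that the input of each $j\ne i$ is $y_j'$. So the other players follow their laws. By uniqueness, this is the outcome of a deviation by player $i$.

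Because the controls are affine, $r_j^0(t)$ is an affine function of the initial states plus $\sum_l\int_0^tH_{jl}(t,s)dw_l(s)$, with deterministic kernels $H_{jl}$. Put $\bar H_l=N^{-1}\sum_jH_{jl}$. It\^o's isometry bounds the Hilbert--Schmidt norms:
\[
\sum_l\|H_{jl}\|_{\rm HS}^2\le\|r_j^0\|^2,\qquad \sum_l\|\bar H_l\|_{\rm HS}^2\le\|\bar r^0\|^2 .
\]
The deviation changes $r_j^0$ by $\sum_lH_{jl}\theta_l-hK_2^0b+\mathbf 1_{\{j=i\}}\gamma$, where each kernel acts as an integral operator. So \eqref{clvar} holds with
\[
\alpha_1=C(h+\|r_i^0\|),\qquad \alpha_2=C\big(h+\|\bar H_i\|_{\rm HS}+\sqrt h\,\|\bar r^0\|\big).
\]
Both tend to zero uniformly in $i$. Let $\gamma$ tend to $-q_i$ through bounded processes. This gives
\begin{equation}\label{clbound}
\sqrt{\gcl}\ge(1-o(1))\|q_i\|-C\big(h+\|\bar H_i\|_{\rm HS}+\sqrt h\,\|\bar r^0\|\big).
\end{equation}
Average over $i$, and use $N^{-1}\sum_i\|\bar H_i\|_{\rm HS}\le\sqrt h\,\|\bar r^0\|$ and the invertibility of $I+\cT$. We obtain
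\begin{equation}\label{clavg}
\sqrt{\gcl}\ge(1-o(1))\|(I+\cT)\bar r^0\|-Ch .
\end{equation}
Consider any subsequence on which $\gcl=O(h)$. Then \eqref{clavg} gives $\|\bar r^0\|=O(\sqrt h)$, and \eqref{clbound} gives $\max_i\|r_i\|=O(\sqrt h)$. The controls produced by the laws are decentralized, so \eqref{lower} applies with $k=0$. Together with \eqref{clavg}, it yields $\liminf N\gcl\ge c_*$.

\end{document}
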